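# The Optimal Accuracy of Differentially Private Distributed Nonconvex Optimization in Every Dimension d ≥ 8

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately $n$ agents can locate a stationary point of the average of their smooth nonconvex costs when every message is overheard and every cost function must remain $\epsilon$-differentially private. For $\epsilon\le1$ and each fixed dimension $d\ge8$, the smallest achievable mean squared gradient norm is $(n\epsilon^2)^{-2/3}$, up to logarithmic factors. An algorithm in which each agent discloses one bit attains this accuracy, with a privacy budget independent of the horizon. The main result is the matching lower bound. It holds for any graph, compressor, number of rounds and amount of local computation, and also under $(\epsilon,\delta)$-privacy with small $\delta$. The previously available lower bound had order $(n\epsilon^2)^{-1}$.

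## I. Introduction

Many tasks in networked control, estimation and learning ask $n$ agents to solve

$$\min_{x\in\mathbb R^d}\Big\{f(x)=\frac1n\sum_{i=1}^nf_i(x)\Big\},\tag{1}$$

where only agent $i$ knows $f_i$. For nonconvex costs, the usual goal is a point $\hat x$ with small error $\mathbb E\|\nabla f(\hat x)\|^2$. Messages can reveal the costs, which has led to differentially private algorithms such as those of [2], [3].

Xie *et al.* [1] combined privacy, compression and nonconvexity. Their Theorem 1 and Corollary 1 give the error $\mathcal O(1/T)+8d\bar s^2/(1-\bar q^2)$ after $T$ iterations, where $\bar s$ and $\bar q$ are the scale and decay rate of the Laplace noise. Their infinite-horizon privacy result covers costs that differ by an affine function. For general costs with gradients bounded by $M$, their Theorem 3 requires $\bar s\ge4\sqrt dM(T+1)/\epsilon$, so the error floor grows with $T$ and does not decrease with $n$. Other compressed methods protect individual records, with $(\epsilon,\delta)$-privacy in [4] and $(0,\delta)$-privacy in [5].

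The best published accuracy that we know comes from variance reduction [6], developed for a trusted curator in [7]–[9] and without one by Lowy *et al.* [10]. Put $N=n\epsilon^2$ and treat each $f_i$ as one record. For fixed $d$, the upper bound in [10] then has order $N^{-2/3}$ under $(\epsilon,\delta)$-privacy, while the lower bound has order $N^{-1}$. With a trusted curator, Lowy, Ullman and Wright [11] showed that variance reduction can be beaten in every fixed dimension. One might expect the same without a curator.

Oracle lower bounds do not decide this question. The bound for variance reduction in [12] needs growing dimension, and the fixed-dimensional bounds in [13], [14] concern exact queries. Moreover, an agent in (1) knows its entire function, so one message can depend on infinitely many gradients.

The contributions are as follows.

1. We prove that every private algorithm has worst-case error at least $N^{-2/3}$, up to logarithms, as soon as $d\ge8$ (Theorem 3). This closes the gap in [10] for these dimensions and rules out an analogue of [11] without a curator.
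2. We give a matching algorithm with pure $\epsilon$-privacy for arbitrary adjacent costs (Theorems 1 and 2). It keeps the $\mathcal O(1/T)$ term of [1] and lowers the floor to the optimal order. Its ingredients are standard.

Section II formulates the problem. Sections III and IV present the algorithm and the lower bound, and Section V concludes. The appendices contain the proofs.

*Notations:* $\|\cdot\|$ is the Euclidean norm, and $Pg$ is the mean of $g$ under a law $P$. We write $A\lesssim B$ for $A\le CB$. Constants may depend on $d$ in the upper bound and are absolute in the lower bound. There, $A\lessapprox B$ means $A\le C(\ln K)^CB$, with $K$ defined in Section IV-B. Total variation distance is $\mathrm{TV}$, and $\mathsf H^2(p,q)=\int(\sqrt p-\sqrt q)^2$.

## II. Preliminaries and Problem Formulation

### A. Standard Assumptions

The point $x_0$ and the positive constants $L,M,\Delta$ are public.

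**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2.** $\|\nabla f_i(x)\|\le M$ for all $i$ and $x$.

**Assumption 3.** $f(x_0)-\inf f\le\Delta$.

Throughout, $0<\epsilon\le1$, $N=n\epsilon^2$ and $\chi=L\Delta/M^2$.

### B. Communication and Compression

The agents communicate over a connected undirected graph. They have public coins and independent private coins. The *transcript* consists of the public coins and all messages, listed one at a time, and it may be infinite. The transcript so far determines the next sender. A message may depend arbitrarily on that transcript and on the sender's cost function and coins. The output $\hat x$ is computed by agent 1 from everything it knows.

Consequently, the density of each finite part of the transcript is a product of factors, each involving at most one agent's cost function. This is the usual rectangle property of communication protocols. Both algorithms of [1] fit this model.

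The compressors in [1] satisfy $\mathbb E\|C(x)/r-x\|^2\le(1-\lambda)\|x\|^2$ for some $r>0$ and $\lambda\in(0,1]$. Thus $C(0)=0$, while $C(x)\ne0$ with probability at least $\lambda$ when $x\ne0$. A sender can resample locally until the result is nonzero. Every such compressor can therefore carry bits exactly, which is all our algorithm needs.

### C. Differential Privacy

**Definition 1.** Two function sets satisfying Assumptions 1–2 are *adjacent* if they differ in one agent's function.

**Definition 2.** An algorithm is $(\epsilon,\delta)$-*differentially private* if the transcript laws $Q,Q'$ of any adjacent function sets satisfy $Q(\mathcal A)\le e^\epsilon Q'(\mathcal A)+\delta$ for every event $\mathcal A$. The case $\delta=0$ is $\epsilon$-differential privacy.

The minimax error is

$$\mathcal R_{\epsilon,\delta}=\inf\ \sup\ \mathbb E\|\nabla f(\hat x)\|^2,$$

where the infimum is over $(\epsilon,\delta)$-private algorithms and the supremum is over function sets satisfying Assumptions 1–3.

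## III. Distributed Descent with One Private Bit per Agent

### A. Algorithm Description

The algorithm combines randomized response [21], gradient differences [6] and binary-tree aggregation, which was used for private nonconvex optimization in [8]. Put $\ell=\ln(2+N)$. A public random permutation divides the agents into teams of size $\lceil\epsilon^{-2}\rceil$.

Let $q$ be a linear functional with $|q(f_i)|\le b$. To *estimate $q(f)$ with tolerance $\tau$*, take the next $\lceil C_1\ell b^2/\tau^2\rceil$ unused teams. Each member announces a random sign with mean $\tanh(\epsilon/2)\,q(f_i)/b$, and the signs are relayed through the graph. The estimate is their average multiplied by $b/\tanh(\epsilon/2)$.

**Algorithm 1.** The input is an accuracy parameter $a>0$. If $a\ge1$, output $x_0$. Otherwise let $J=\lceil\log_2(1/a)\rceil$ and use the tolerance $aM/(4J+4)$. For $k=0,\dots,\lfloor4\chi/a^2\rfloor$:

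1. If $2^J$ divides $k$, let $v_k$ be a coordinatewise estimate of $\nabla f(x_k)$, using $b=M$.
2. Otherwise let $2^j$ be the largest power of two dividing $k$. Estimate $\nabla f(x_k)-\nabla f(x_{k-2^j})$ coordinatewise, using $b=2^jaM$. Add the result to $v_{k-2^j}$ to obtain $v_k$.
3. If $\|v_k\|_\infty\le aM$, output $x_k$. Otherwise choose a coordinate of $v_k$ with largest absolute value, and obtain $x_{k+1}$ by moving $aM/L$ against its sign.

If the teams or the iterations run out, output $x_0$. All agents compute the same iterates, so there is no consensus error.

### B. Convergence Analysis

**Theorem 1.** *Suppose Assumptions 1–3 hold. For $T\ge1$ and suitable constants $C_0,C_1$, let*

$$a=\max\big\{2(\chi/T)^{1/2},\ C_0\ell(\chi/N)^{1/3},\ C_0(\ell^3/N)^{1/2}\big\}.$$

*Then Algorithm 1 uses at most $T+1$ iterations, and*

$$\mathbb E\|\nabla f(\hat x)\|^2\lesssim\frac{L\Delta}{T}+\ell^2\Big(\frac{LM\Delta}{N}\Big)^{2/3}+\ell^3\frac{M^2}{N}.$$

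*Proof:* See Appendix A.

### C. $\epsilon$-Differential Privacy

**Theorem 2.** *Algorithm 1 is $\epsilon$-differentially private for every $a$, and hence for every horizon.*

*Proof:* See Appendix A.

## IV. A Lower Bound for All Private Algorithms

### A. Accuracy Analysis

**Theorem 3.** *There are absolute constants $C,N_0$ such that, if $d\ge8$, $N\ge N_0$, $\chi\ge N^{-1/3}$ and $\delta\le10^{-4}/n$, then*

$$\mathcal R_{\epsilon,\delta}\ge\frac{M^2}{(\ln N)^C}\Big(\frac{\min\{\chi,1\}}{N}\Big)^{2/3}.$$

*Proof:* See Appendix D.

Theorems 1–3 give the following characterization.

**Corollary 1.** *Fix $d\ge8$ and let $0\le\delta\le10^{-4}/n$. Up to powers of $\ln N$,*

$$\mathcal R_{\epsilon,\delta}\asymp\Big(\frac{LM\Delta}{n\epsilon^2}\Big)^{2/3}\qquad(N\to\infty).$$

*This holds for any fixed $L,M,\Delta$, and uniformly over $N^{-1/3}\le\chi\le1$.*

**Remark 1.** In fixed dimension, one gradient can be estimated privately with squared error $\mathcal O(M^2/N)$. For $d\ge8$, finding a stationary point is therefore polynomially harder than checking one. Unlimited communication improves on one disclosed bit per agent by at most logarithmic factors.

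### B. Description of the Hard Cost Functions

Write $x=(t,y)\in\mathbb R\times\mathbb R^7$ and call $t$ *time*. We build a random valley that descends in $t$ through a background that ascends in $t$.

*Scales.* Let $\kappa$ be a large power of 4 and $K=\kappa^{100}$. Let $m_0$ be the power of two in $[\ln K,2\ln K)$, and set

| $i$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $\log_\kappa m_i$ | 14 | 37 | 66 | 93 | 100 |
| $\log_\kappa\rho_i$ | 2 | 18 | 42 | 70 | 94 |

Put $w_i=(m_i/K)^{1/2}$ and $h=1/m_1$. Comparing exponents gives

$$m_{i-1}^6m_i\lessapprox\rho_i^7\qquad(1\le i\le5),\tag{2}$$

$$m_i^2\rho_{i-1}^5\le m_{i-1}^6\qquad(2\le i\le5),\tag{3}$$

$$m_{i-1}K^2w_i^7\le\rho_{i-1}^7\quad(2\le i\le5),\qquad K^2w_1^7\le h^6.\tag{4}$$

*Boxes and bumps.* A dyadic box is a product of seven dyadic subintervals of $[-\rho_5/2,\rho_5/2]$. For a dyadic cube of side at most $s$, its *digit at scale $s$* is the position of its ancestor of side $s$ within its ancestor of side $2s$. A digit has one bit per coordinate.

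Let $\phi(u)=1$ for $u\le1$, $\phi(u)=0$ for $u\ge2$, and $\phi(u)=\cos^2(\pi(u-1)/2)$ in between. Then $\min\{\phi,1-\phi\}\le|\phi'|$. For any box $I$ with center $p$ and sides $r_1,\dots,r_7$, define

$$\xi_I(y)=\frac13\Big(\sum_j\frac{(y_j-p_j)^2}{r_j^2}\Big)^{1/2},\qquad\Phi_I=\phi\circ\xi_I.$$

Note that $\xi_I\le1/2$ on $I$.

*Operations.* At each time there is one *well* and a stack of *rooms*, each with a box and a depth. The well's depth increases at rate 2. Rooms stay fixed except during a merge. An operation on $[t_0,t_0+\tau]$ has progress $\sigma(t)=1-\phi(\frac12+2(t-t_0)/\tau)$, which changes only in the middle half of that interval.

- **Resize.** The well changes linearly in $\sigma$ into a dyadic box that contains it or lies in it. Each side changes by a factor of at most two. The duration is four times the longest side involved.
- **Move$(s)$.** The digit at scale $s$ is redrawn uniformly, and the well slides linearly in $\sigma$ to its new position. The duration is $4s$.
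- **Wait.** The well's box stays fixed.
- **Split.** Instantaneously, the well keeps a depth equal to its longest side. The remaining depth becomes a new room with the same box.
- **Merge.** Suppose the newest room has depth $D'$ and longest side $s$, and the well has side $w$. By time $t$, the depth $w((1+D'/w)^{\sigma(t)}-1)$ has passed from that room to the well. The duration is $4s$, after which the room is gone.

To *enlarge* a cube is to resize it repeatedly to its parent. To *shrink* it is to resize it repeatedly to a uniformly random child.

*Procedure Walk$(i)$.* The well starts as a cube with side and depth $\rho_i$. In the *opening*, shrink it to side $w_i$. Then perform rounds $z=1,\dots,m_i/m_{i-1}$:

1. If $i\ge2$, enlarge the well to side $\rho_{i-1}$, split, and run Walk$(i-1)$.
2. If $i=1$, enlarge the well to side $h$, and then double its first side until that side is 1. Split, which creates a *thin room* with sides $(1,h,\dots,h)$. Double the well's last six sides until it is a unit cube, and run Puzzle$(1)$.
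3. Enlarge the well to side $w_i$ and merge.
4. Perform Move$(s)$ for $s=w_i,2w_i,\dots,S/2$. In the last round, $S=\rho_i$. Otherwise $S=\min\{\rho_i,2^{\nu(z)}m_{i-1}\}$, where $128^{\nu(z)}$ is the largest power of 128 dividing $z$.

*Procedure Puzzle$(s)$.* The well starts as a cube of side $s$. If $s=h$, shrink it to side $w_1$. Otherwise resize it to one of the two children whose interiors meet the thin room, chosen by a fair coin. Then perform the block "split, Puzzle$(s/2)$, merge" and a wait of equal duration, in an order chosen by another fair coin.

The durations of these procedures are deterministic. Puzzle$(h)$ lasts $\mathcal O(h)$, and the duration of Puzzle$(s)$ satisfies $\tau(s)=2\tau(s/2)+8s$. Hence $\tau(s)\lesssim m_0s$. Since $\rho_i\le m_i$ and $2^{\nu(z)}$ has average at most 2 over the rounds, induction shows that Walk$(i)$ lasts $\mathcal O(m_i)$.

*The valley.* Run Walk$(5)$ on $[0,t_*]$, so $t_*\lesssim K$. Let $\theta$ be the collection of its independent random draws. Each start of Puzzle$(1)$ is a *checkpoint*, and there are $G=K/m_0$ checkpoints.

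Let $\zeta(u)=0$ for $u\le0$, $\zeta(u)=u^2/2$ on $[0,1]$, and $\zeta(u)=u-1/2$ for $u\ge1$. Outside $[0,t_*]$, freeze the well's box and give it depth $\rho_5-1+2\zeta(t+1)-2\zeta(t-t_*)$. Let $H_\theta(t,y)$ be the sum of $(\text{depth})\cdot\Phi_I(y)$ over the well and the rooms. Define

$$B(t,y)=-t+2\zeta(t+1)+\zeta(\|y\|-2\rho_5),\qquad F_\theta=B-H_\theta.$$

Let $Y_\theta\subset\mathbb R^7$ be the support of the final well's bump.

**Lemma 1.** *For every $\theta$, $F_\theta(0)-\inf F_\theta\lesssim K$, and $\|\nabla F_\theta(t,y)\|\gtrsim1$ whenever $y\notin Y_\theta$.*

*Proof:* See Appendix B.

The next lemma hides the valley in random signs. A *$c$-copy* $\theta'$ of $\theta$ keeps the draws made before checkpoint $c$ and resamples the others.

**Lemma 2.** *There are deterministic functions $\Psi_e$, indexed by a set $\mathcal D$ of size $K^{\mathcal O(1)}$, with*

$$|\Psi_e|\lesssim K,\qquad\|\nabla\Psi_e\|\lesssim m_0,\qquad\mathrm{Lip}(\nabla\Psi_e)\lesssim m_0^2,$$

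*such that each point lies in $\mathcal O(m_0)$ of their supports. For $0<\alpha\le1/(Km_0^2)$, there are laws $P_\theta$ and $P^c_{\theta,\theta'}=P^c_{\theta',\theta}$ of $X\in\{\pm1\}^{\mathcal D}$ with the following properties.*

*(a) $\alpha H_\theta=\sum_ea_e\Psi_e$, where $|a_e-P_\theta X_e|\lesssim\alpha m_0^{-5}$.*

*(b) For every $\theta$ and every $g:\{\pm1\}^{\mathcal D}\to[-1,1]$,*

$$\sum_{c=1}^G\mathbb E_{\theta'}\big(P^c_{\theta,\theta'}g-P_\theta g\big)^2\lessapprox\alpha^2,$$

*where $\theta'$ in the $c$th term is a $c$-copy of $\theta$.*

*Proof:* See Appendix C.

### C. Proof Sketch

Each agent receives $\alpha F_\theta$ plus a random function with nearly unit slope, where $\alpha$ is about $1/K$. Informally, passing one checkpoint uses $\alpha^{-2}\epsilon^{-2}$ agents, so passing all of them requires $N$ of order $\alpha^{-3}$. Inequality (4) hides the exit of the current room. Inequalities (2) and (3) hide later rooms.

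The proof adds a second continuation of the valley at a random checkpoint. By Lemma 2(b), a private algorithm cannot detect the addition. By symmetry, it cannot tell which continuation is real.

Hidden descent paths appear in [15], and the comparison of paths with a common prefix follows Aaronson's adversary method [16]. The closest construction is that of Ou, Paudice and Wang [14], who use nested rooms, hidden exits and such a comparison against exact queries. The $\epsilon^2$ contraction follows [17]. The reduction to one agent is due to [18], [19] and was applied to local privacy in [20]. The additions here are the thin rooms with their weak-signal puzzles, and Lemma 2, which controls arbitrary statistics of an agent's whole function.

## V. Conclusion

For every fixed $d\ge8$, the optimal error floor of private distributed nonconvex optimization is $(n\epsilon^2)^{-2/3}$ up to logarithms, and one private bit per agent attains it. The lower bound is asymptotic and has very large constants. It makes no assertion for $d\le7$, and we do not claim that eight is the smallest possible dimension. The Polyak–Łojasiewicz case of [1] is not treated.

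## Appendix A: The Proofs of Theorems 1 and 2

*Theorem 1.* If $a\ge1$, the error is at most $M^2\le a^2M^2$, which suffices. Let $a<1$. Then $N$ is large, $J\lesssim\ell$ and $T':=4\chi/a^2\le\min\{T,N\}$. The number of teams requested is at most a constant times

$$C_1\ell(J+1)^2\Big[\Big(1+\frac{T'}{2^J}\Big)a^{-2}+\sum_{j<J}\frac{T'}{2^j}4^j\Big]\lesssim C_1\ell^3(a^{-2}+\chi a^{-3}).$$

For large $C_0$, this does not exceed the number available, which is at least $N/2-1$.

Generate each agent's sign from one private uniform variable, so that it is defined for all queries at once. Fix a query and a run of $k$ consecutive teams. Hoeffding's inequality [22] says that an average of $m$ variables in $[-1,1]$ deviates from its mean by more than $u$ with probability at most $2e^{-mu^2/2}$. It holds both for independent variables and for sampling without replacement.

Apply it first to the permutation and then to the signs, using $\tanh(\epsilon/2)\ge\epsilon/3$. The estimation error exceeds $\tau$ with probability at most $4e^{-k\tau^2/(72b^2)}$. The iterates lie on a lattice within $N$ steps of $x_0$, so there are $N^{\mathcal O(d)}$ possible queries and runs. For large $C_1$, all estimates therefore meet their tolerances with probability at least $1-1/N$.

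On this event, $\|v_k-\nabla f(x_k)\|_\infty\le aM/4$, because $v_k$ is a sum of at most $J+1$ estimates. Each step decreases $f$ by at least

$$\frac{aM}{L}\cdot\frac{3aM}{4}-\frac L2\Big(\frac{aM}{L}\Big)^2=\frac{a^2M^2}{4L}.$$

The stopping test thus succeeds after at most $T'$ steps, at a point with $\|\nabla f\|_\infty\le5aM/4$. Hence $\mathbb E\|\nabla f(\hat x)\|^2\le2da^2M^2+M^2/N$. ∎

*Theorem 2.* The probability of a given permutation and sequence of signs contains at most one factor that depends on $f_i$. Changing $f_i$ multiplies this factor by at most

$$\frac{1+\tanh(\epsilon/2)}{1-\tanh(\epsilon/2)}=e^\epsilon.$$

All relaying and compression is post-processing. ∎

## Appendix B: The Proof of Lemma 1

The bound on the gap follows from $B\ge0$, $B(0)=1$ and $0\le H_\theta\lesssim K$.

Let $t\le0$. If $\|y\|\le3\rho_5$, then $\partial_tF_\theta=-1$. Otherwise the radial derivative in $y$ is at least 1. For $t\ge t_*$ and $y\notin Y_\theta$, we have $\partial_tF_\theta=1$.

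Now let $0\le t\le t_*$. Write $D,R,\xi,\Phi$ for the well's depth, longest side, gauge and bump. We have $D\ge R$. Indeed, equality holds initially and after a split, and a resize adds enough depth before the box starts to change.

The boxes of the well and all rooms have a common point $o$. While a thin room exists, they all contain the cube in which its puzzle ends. At other times the well lies inside every room.

For each of these boxes, convexity gives $\langle\nabla\xi_I(y),y-o\rangle\ge1/2$ wherever $\phi'(\xi_I(y))\ne0$. Also, $B(t,\cdot)$ is convex and minimal at $o$. Therefore

$$\langle\nabla_yF_\theta,y-o\rangle\ge D|\phi'(\xi)|/2.$$

Since $\|y-o\|\le8R$ on the support of $\Phi$,

$$\gamma:=D|\phi'(\xi)|/R\le16\|\nabla F_\theta\|.\tag{5}$$

Moreover, $\min\{\Phi,1-\Phi\}\le\gamma$. The prescribed durations give $|\partial_t\xi|\lesssim1/R$ where $1\le\xi\le2$, so $D|\partial_t\Phi|\lesssim\gamma$.

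During a merge, let $v\ge0$ be the transfer rate and $\tilde\Phi$ the room's bump. At other times let $v=0$. In every merge, the room's shortest side is at least $m_0R$. Hence $\tilde\Phi=1$ on the support of $\Phi$, and

$$v\le D\ln(1+D'/w)\,\sigma'\lesssim D/R.$$

Finally,

$$\partial_tF_\theta=1-2\Phi-D\partial_t\Phi+v(\tilde\Phi-\Phi).$$

If $\Phi\le1/2$, this is at least $1-C\gamma$, because the last term is nonnegative. If $\Phi>1/2$, the last term is at most $v|\phi'(\xi)|\lesssim\gamma$, so the derivative is at most $-1+C\gamma$. With (5), we obtain $\|\nabla F_\theta\|\ge\max\{\gamma/16,1-C\gamma\}\gtrsim1$. ∎

## Appendix C: The Proof of Lemma 2

### A. The Dictionary

We cut $H_\theta$ into *pieces*. Each resize, move, wait or merge contributes its well term. Each split contributes the new room's term over its whole lifetime.

The pieces are joined smoothly as follows. Suppose an operation starts at $t_0>0$ with a well of shortest side $r$. Continue the preceding well term over $[t_0,t_0+r]$, with frozen box and depth increasing at rate 2. Multiply it by $\phi(1+(t-t_0)/r)$. Multiply the new well term, and any room created at $t_0$, by one minus this factor. The progress $\sigma$ vanishes on $[t_0,t_0+r]$, so the pieces still sum to $H_\theta$.

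List the pieces by starting time, with rooms first in a tie. In each puzzle with $s>h$, reserve places for both an early and a late wait, one of which stays empty. This gives a deterministic list of places, called *layers*.

The *label* $e_k$ of the piece in layer $k$ records $k$, its starting time, and its initial and final boxes. The starting time determines the order chosen in each enclosing puzzle, and hence the depth. Thus the label $e$ determines the piece $\psi_e$. Let $\mathcal D_k$ be the set of possible labels in layer $k$, and let $\mathcal D=\bigcup_k\mathcal D_k$. Then $|\mathcal D|\le K^{\mathcal O(1)}$.

Let $r_k$ and $V_k$ be the shortest side and volume of the initial box in layer $k$. Let $D_k$ be the largest possible depth of its piece. Define

$$b_k=\max\{1,D_k/r_k,D_k/r_k^2\},\qquad\Psi_e=\psi_e/b_k\quad(e\in\mathcal D_k).$$

A piece whose innermost walk is Walk$(i)$ has $D_k\lesssim m_i$ and $r_k\ge w_i$, so $b_k\lesssim K$.

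Each first or second differentiation of a bump or cutoff costs a factor $\mathcal O(1/r_k)$. Each differentiation of a merge profile costs $\mathcal O(m_0/r_k)$. This gives the stated derivative bounds, and $|\Psi_e|\le r_k\le K$.

At a given time, only $\mathcal O(1)$ pairs of a layer and a starting time can be active for each walk level and each puzzle scale. For each pair, the possible boxes lie on a grid of their own size, and $\mathcal O(1)$ displacements are possible. Hence each point lies in $\mathcal O(m_0)$ supports.

The *level* of a layer is $i$ if the innermost round containing it belongs to Walk$(i)$. Each round has $\mathcal O(m_0)$ layers of its own level. The layers in the opening of Walk$(5)$ have no level and precede all checkpoints.

### B. A Supporting Lemma

Let $\mathcal F_c$ be generated by the draws before checkpoint $c$. For a layer $k$ after $c$, let $p_{ck}$ be the maximum of $\Pr(e_k=e\mid\mathcal F_c)$ over $e\in\mathcal D_k$ and over the past.

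**Lemma 3.** *A layer $k$ of level $i$ satisfies*

$$b_k^2V_k\lesssim\begin{cases}m_0^2,&i=1,\\ m_{i-1}^6,&i\ge2,\end{cases}\tag{6}$$

*and*

$$b_k^2\sum_{c\text{ before }k}p_{ck}\lessapprox1.\tag{7}$$

*Proof:* For $i\ge2$, the box is a cube of side $r\le\rho_{i-1}$ and the depth is $\mathcal O(m_i)$. Thus $b_k^2V_k\lesssim m_i^2\max\{r^3,r^5\}$, and (3) gives (6).

For $i=1$, the following cases cover all pieces.

| Box | Depth | $b_k^2V_k$ |
|---|---|---|
| Cube of side $r\le h$ | $\mathcal O(m_1)$ | $\mathcal O(m_1^2r^3)$ |
| Sides $(s,h,\dots,h)$, $h\le s\le1$ | $\mathcal O(m_1)$ | $\mathcal O(m_1^2h^2)$ |
| Well with sides $(1,s,\dots,s)$ after the split | $\mathcal O(m_0)$ | $\mathcal O(m_0^2s^2)$ |
| Puzzle cube of side $s\ge h$ | $\mathcal O(m_0s)$ | $\mathcal O(m_0^2s^5)$ |

Since $h=1/m_1$, this proves (6). For (7), we distinguish three cases.

*(i) The checkpoint lies in the innermost round of $k$, and $i=1$.* There is one such checkpoint. Given $\mathcal F_c$, Puzzle$(s)$ has $1/s$ equally likely starting times and, independently, $1/s$ equally likely initial cubes. Its pieces of side $s$ or $s/2$ therefore have $p_{ck}\le s^2$ and $b_k\lesssim m_0/s$.

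A piece of side $r$ in Puzzle$(h)$ has $b_k\lesssim h/r^2$ and $p_{ck}\le h^2(r/h)^7$. Thus $b_k^2p_{ck}\lesssim(r/h)^3$.

The remaining pieces come after Puzzle$(h)$ and have side $w_1$. That puzzle ends in a uniform cube of the thin room, and later moves only replace digits by new draws. Hence $b_k^2p_{ck}\lesssim K^2w_1^7/h^6\le1$ by (4).

*(ii) The checkpoint lies in the innermost round of $k$, and $i\ge2$.* There are at most $m_{i-1}$ such checkpoints. The piece follows Walk$(i-1)$ and has side at most $w_i$. The last step of that walk redraws all digits below scale $\rho_{i-1}$. The total contribution is therefore

$$\mathcal O\big(m_{i-1}K^2(w_i/\rho_{i-1})^7\big)=\mathcal O(1)$$

by (4).

*(iii) All other checkpoints.* Here $c$ and $k$ lie in rounds $z<z'$ of some Walk$(j)$ with $j\ge i$. Put

$$\nu=\max_{z\le z''<z'}\nu(z''),\qquad S=\min\{\rho_j,2^\nu m_{j-1}\}.$$

All digits below scale $S$ are redrawn between $c$ and $k$. After that, operations only discard digits, draw new ones, or restore those of a newly created thin room. Thus $p_{ck}\le V_k/S^7$.

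For given $k,j,\nu$, we have $z'-z<128^{\nu+1}$. By (2), the number of corresponding checkpoints is

$$\mathcal O\big(\min\{128^\nu m_{j-1},m_j\}\big)\lessapprox S^7/m_{j-1}^6.$$

By (6), they contribute $\lessapprox b_k^2V_k/m_{j-1}^6\lesssim1$. There are $\mathcal O(m_0)$ pairs $(j,\nu)$, which proves (7). ∎

### C. The Laws and Property (a)

Let $\mathbf 1_{e_k}\in\mathbb R^{\mathcal D}$ be the unit vector of the label, or zero if layer $k$ is empty. Let $\mathcal G_i$ be generated by all digit draws at scales at least $m_{i-1}$. For a layer of level $i$, set

$$u_k=\alpha b_k\big(\mathbf 1_{e_k}-\mathbb E[\mathbf 1_{e_k}\mid\mathcal G_i]\big).$$

For a layer without a level, set $u_k=\alpha b_k\mathbf 1_{e_k}$.

For $0\le j\le G$, *group $j$* consists of the layers preceded by exactly $j$ checkpoints. Let $U_j$ be the sum of their vectors $u_k$. For $j<G$, it is $\mathcal F_{j+1}$-measurable. A group has $\mathcal O(m_0)$ layers, so $\|U_j\|_1\lesssim m_0\alpha K$, and $\|U_j\|_1\le1/4$ for large $K$.

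Write $U'_j$ for the vectors of a $c$-copy $\theta'$. Define $P_\theta$ and $P^c_{\theta,\theta'}$, respectively, by the following densities with respect to uniform signs:

$$\prod_j(1+\langle U_j,X\rangle),\qquad\prod_{j<c}(1+\langle U_j,X\rangle)\prod_{j\ge c}(1+\langle U_j+U'_j,X\rangle).$$

Different factors use disjoint coordinates, so these are probability densities. The second is symmetric in $\theta,\theta'$.

For $e\in\mathcal D_k$, we have $P_\theta X_e=u_k(e)$. The coefficient of $\Psi_e$ in $\alpha H_\theta$ is $a_e=\alpha b_k\mathbf 1_{e_k}(e)$. Given $\mathcal G_i$, the initial box of a level-$i$ piece is uniform within a cube of side $m_{i-1}$. By (6) and $b_k\ge1$,

$$|a_e-u_k(e)|\le\alpha b_kV_k/m_{i-1}^7\lesssim\alpha m_0^{-5}.$$

This proves (a).

### D. Property (b)

*Second moments.* The fields $\mathcal F_c$ and $\mathcal G_i$ are generated by subsets of independent draws, so their conditional expectations commute. In particular,

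$$\mathbb E\big[\Pr(e_k=e\mid\mathcal G_i)\mid\mathcal F_c\big]\le p_{ck}.$$

For a fixed vector $v$ with restriction $v_k$ to $\mathcal D_k$, Jensen's inequality now gives

$$\mathbb E[\langle u_k,v\rangle^2\mid\mathcal F_c]\le4\alpha^2b_k^2p_{ck}\|v_k\|^2.\tag{8}$$

A level-$i$ label is determined by $\mathcal G_i$ and the draws in its own and the preceding round, where the opening counts as round zero. This is because each round ends by overwriting all digits below scale $m_{i-1}$.

Divide the layers that have a level into $\mathcal O(m_0)$ classes. Each class has one level, one parity of the round index, and at most one layer per round. The two-round windows in a class are disjoint. Its vectors $u_k$ are therefore independent given $\mathcal F_c$ and $\mathcal G_i$. Among those after $c$, all but at most one have conditional mean zero, since at most one window contains $c$. All cross terms within a class consequently vanish.

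Cauchy–Schwarz across the classes, followed by (7) and (8), yields

$$\sum_c\mathbb E\Big[\Big\langle\sum_{j\ge c}U_j,v\Big\rangle^2\Bigm|\mathcal F_c\Big]\lessapprox\alpha^2\|v\|^2.\tag{9}$$

For $c\le j$, let $\eta_{cj}$ be the maximum over the past of the operator norm of $\mathbb E[U_jU_j^\top\mid\mathcal F_c]$. Each group has $\mathcal O(m_0)$ layers, and there are $\mathcal O(K)$ layers in total. So (7) and (8) also give

$$\eta:=\sum_{c\le j}\eta_{cj}\lessapprox\alpha^2K.\tag{10}$$

In particular, $\eta\le1/4$ for large $K$.

*Expansion.* Fix $\theta$ and $g$. For a coordinate $e$ in group $j$, put $Z_e=X_e/(1+\langle U_j,X\rangle)$. Under $P_\theta$, the group vectors $Z^{(j)}$ are independent and centered, with covariance at most $2I$. For a nonempty set $A$ of groups, define the tensor

$$g_A=P_\theta\Big(g\bigotimes_{j\in A}Z^{(j)}\Big).$$

Put $W=\sum_A2^{-|A|}\|g_A\|^2$ and $\tilde g=\sum_A2^{-|A|}\langle g_A,\bigotimes_{j\in A}Z^{(j)}\rangle$. Terms with different $A$ are orthogonal, so $P_\theta\tilde g^2\le W$. Since $P_\theta(g\tilde g)=W$ and $|g|\le1$, we obtain

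$$\sum_A2^{-|A|}\|g_A\|^2\le1.\tag{11}$$

The density of $P^c_{\theta,\theta'}$ with respect to $P_\theta$ is $\prod_{j\ge c}(1+\langle U'_j,Z\rangle)$. Hence

$$P^c_{\theta,\theta'}g-P_\theta g=\sum_{\emptyset\ne A\subseteq\{c,\dots,G\}}\Big\langle g_A,\bigotimes_{j\in A}U'_j\Big\rangle.$$

By (9) and (11), the part with $|A|=1$ has mean square $\lessapprox\alpha^2$ after summing over $c$.

For $A=\{j_1<\dots<j_s\}$, condition successively, starting with the last factor. This gives

$$\mathbb E_{\theta'}\Big\langle g_A,\bigotimes_{j\in A}U'_j\Big\rangle^2\le\eta_{c,j_1}\eta_{j_1+1,j_2}\cdots\eta_{j_{s-1}+1,j_s}\|g_A\|^2.$$

Apply the triangle inequality in $L^2$, then Cauchy–Schwarz with (11), and sum over $c$. By (10), the part with $|A|\ge2$ contributes at most

$$\sum_{s\ge2}(2\eta)^s\le8\eta^2\lessapprox\alpha^4K^2\le\alpha^2.$$

This proves (b). ∎

## Appendix D: The Proof of Theorem 3

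### A. Supporting Lemmas

Fix an $(\epsilon,\delta)$-private algorithm and a finite initial part of its transcript. Agent 1 holds the zero function. Every other agent holds a function satisfying Assumptions 1–2, indexed by an independent variable $X$ from a finite set. Given laws $P,P'$ of $X$, let $Q_S$ be the transcript law when the agents in $S\subseteq\{2,\dots,n\}$ use $P'$ and the others use $P$.

**Lemma 4** ([18], [19]). $\mathsf H^2(Q_\emptyset,Q_{\{2,\dots,n\}})\le4\sum_{i\ge2}\mathsf H^2(Q_\emptyset,Q_{\{i\}})$.

*Proof:* For disjoint $S,S'$, the rectangle property gives the density identity $Q_SQ_{S'}=Q_\emptyset Q_{S\cup S'}$. Thus, for disjoint $S_1,\dots,S_m$,

$$\sum_{i<j}\mathsf H^2(Q_\emptyset,Q_{S_i\cup S_j})=\sum_{i<j}\mathsf H^2(Q_{S_i},Q_{S_j})\le m\sum_i\mathsf H^2(Q_\emptyset,Q_{S_i}).$$

The inequality holds for any points in a Hilbert space. For even $m$, averaging over perfect matchings shows that the sets can be united in pairs while multiplying $\sum_i\mathsf H^2(Q_\emptyset,Q_{S_i})$ by at most $m/(m-1)$. Start with the singletons, pad with empty sets to a power of two, and iterate. The total factor is at most $\prod_{k\ge1}(1-2^{-k})^{-1}<4$. ∎

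**Lemma 5.** *For each $i\ge2$ and each $P$, there are a probability measure $\pi$ and functions $|g_\omega|\le1$, all independent of $P'$, such that*

$$\mathsf H^2(Q_\emptyset,Q_{\{i\}})\le12\delta+9\epsilon^2\int(P'g_\omega-Pg_\omega)^2\,d\pi(\omega).$$

*Proof:* Let $q(\omega\mid X)$ be the transcript density when agent $i$ has index $X$ and the others use $P$. Let $\pi=q(\cdot\mid X^\circ)$ for a fixed $X^\circ$. Clip $q(\omega\mid X)$ to $[e^{-\epsilon}\pi(\omega),e^\epsilon\pi(\omega)]$. By privacy, this changes it by at most $2\delta$ in $L^1$. It therefore changes any mixture over $X$ by at most $2\delta$ in $\mathsf H^2$.

The clipped density has the form $\pi(\omega)(1+2\epsilon g_\omega(X))$ with $|g_\omega|\le1$, and it is at least $\pi(\omega)/e$. The squared Hellinger distance between its two mixtures is thus at most

$$3\epsilon^2\int(P'g_\omega-Pg_\omega)^2\,d\pi.$$

The triangle inequality for $\mathsf H$ completes the proof. ∎

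### B. The Proof of Theorem 3

*Parameters.* Put $\bar\chi=\min\{\chi,1\}$. Choose the least admissible $K$ with $K^3\ge N\bar\chi^2$. Then $K\asymp(N\bar\chi^2)^{1/3}$ and $\ln K\asymp\ln N$. Set

$$\alpha=\frac{\bar\chi}{K\Lambda},\qquad\Lambda=m_0^{C_2},$$

where $C_2\ge2$ is a sufficiently large constant. Lemma 2 applies, and

$$K/\Lambda^2\lesssim N\alpha^2\le K/\Lambda^2.\tag{12}$$

*The instance.* For $X\in\{\pm1\}^{\mathcal D}$, let $f^X=\alpha B-\sum_eX_e\Psi_e$. Its gradient norm and gradient Lipschitz constant are at most $\Omega=Cm_0^3$. Draw $\theta$, and then draw $X_2,\dots,X_n$ independently from $P_\theta$. Set $f_1=0$ and

$$f_i(x)=\frac{M^2}{L\Omega}f^{X_i}\Big(\frac LM(x-x_0)\Big)\qquad(i\ge2),$$

using only the first eight coordinates. Assumptions 1–2 hold for every realization.

By (12), $n\ge N$, Hoeffding's inequality and a union bound, with probability $1-o(1)$ every empirical coordinate mean of $X_2,\dots,X_n$ is within $\alpha m_0^{-5}$ of its expectation. On this event, Lemma 2(a) shows that the average of the $f^{X_i}$ differs uniformly from $\alpha F_\theta$ by $o(\alpha K)$ in value and by $\mathcal O(\alpha m_0^{-3})$ in gradient.

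By Lemma 1, the initial gap is then $\mathcal O(M^2\alpha K/(L\Omega))$, which is at most $\Delta$ for large $N$. Thus Assumption 3 holds. Let $\hat y$ be the $y$-component of $L(\hat x-x_0)/M$. On the same event, Lemma 1 gives

$$\|\nabla f(\hat x)\|\gtrsim\alpha M/\Omega\quad\text{unless }\hat y\in Y_\theta.\tag{13}$$

*Indistinguishability.* Choose $c$ uniformly from $\{1,\dots,G\}$, and let $\theta'$ be a $c$-copy. Write $Q_\theta$ and $Q^c_{\theta,\theta'}$ for the transcript laws when agents $2,\dots,n$ use $P_\theta$ and $P^c_{\theta,\theta'}$, respectively.

Apply Lemmas 4 and 5 with $P=P_\theta$. The resulting $\pi$ and $g_\omega$ do not depend on $c$ or $\theta'$, so Lemma 2(b) gives

$$\mathbb E\,\mathsf H^2(Q_\theta,Q^c_{\theta,\theta'})\le48n\delta+C(\ln K)^C\frac{N\alpha^2}{G}\le0.0048+o(1).$$

The last step uses (12) and the choice of $C_2$.

The pair $(\theta,\theta')$ is exchangeable, and $Q^c_{\theta,\theta'}$ is symmetric. Since $\mathrm{TV}\le\mathsf H$,

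$$\mathbb E\,\mathrm{TV}(Q_\theta,Q_{\theta'})\le2\sqrt{0.0048+o(1)}<0.15.$$

This bound is uniform over finite parts of the transcript. It extends to the full transcript by monotone convergence. Because $f_1$ is fixed, the output is a post-processing of that transcript.

The last step of Walk$(5)$ redraws every digit. Given $c$ and $\theta'$, the final well of $\theta$ is therefore uniform among $\rho_5^7$ unit cubes. An output generated under $Q_{\theta'}$ has $\hat y\in Y_\theta$ with probability $\mathcal O(\rho_5^{-7})$. Under $Q_\theta$, this probability is consequently at most $0.15+o(1)$.

With probability at least $1/2$, the function set thus satisfies Assumptions 1–3 and the gradient bound in (13) holds. Hence some such function set has

$$\mathbb E\|\nabla f(\hat x)\|^2\gtrsim\frac{\alpha^2M^2}{\Omega^2}\gtrsim\frac{M^2}{\Lambda^2\Omega^2}\Big(\frac{\bar\chi}{N}\Big)^{2/3}.$$

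This proves Theorem 3. ∎
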